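\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Question}[Theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\underline{\mathrm R}}
\newcommand{\D}{\mathrm D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\out}{out}

\title{Arithmetic Lower Bounds for John Ellipsoids\\ via Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

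\begin{document}
\maketitle

\begin{abstract}
Woodruff and Yasuda used fast matrix multiplication to speed up the approximation of leverage scores and John ellipsoids of an $n\times d$ matrix, and asked whether it can be avoided. We prove lower bounds for randomized algorithms that use real arithmetic, square roots and comparisons, and whose running time does not depend on the conditioning of the input.

For $n\ge 2d$, we show that $(1\pm\eps)$-approximate leverage scores cost at least a constant times the border rank of an $n\times d$ by $d\times\min\{d,\eps^{-2}\}$ matrix product. For $n\ge d^4$ and $d\ge\poly(\eps^{-1}\log n)$, we show that an algorithm which finds an inscribed ellipsoid of at least $e^{-\eps d}$ times the maximum volume in time $T$ yields a border rank $O(T)$ algorithm for a matrix product with $\tilde\Omega(\eps^{-2}nd)$ terms. Thus the speedup of Woodruff and Yasuda requires fast matrix multiplication in this model. If the ellipsoid only has to be a $\sqrt{(1+\eps)d}$-rounding, we obtain the same statement with $\eps^{-1}$ in place of $\eps^{-2}$.
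\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times d}$ have full column rank and rows $a_1,\dots,a_n$. The \emph{John ellipsoid} of the polytope $P=\{x:\|Ax\|_\infty\le1\}$ is the ellipsoid of largest volume inside $P$. John's theorem \cite{Joh48} says that its dilation by $\sqrt d$ contains $P$. These two properties underlie its uses in experimental design, optimization and numerical linear algebra \cite{Tod16}, and each of them gives a notion of approximation. We write $E_Q=\{x:x^\top Qx\le1\}$ for positive definite $Q$.

\begin{Definition}
We call $Q$ an \emph{$\eps$-approximate John ellipsoid} if $E_Q\subseteq P$ and $\vol(E_Q)\ge e^{-\eps d}\vol(E)$ for every ellipsoid $E\subseteq P$. We call $Q$ an \emph{$\eps$-rounding} if $E_Q\subseteq P\subseteq\sqrt{(1+\eps)d}\cdot E_Q$.
\end{Definition}

\subsection{John ellipsoids via fast matrix multiplication}

The algorithm of Cohen, Cousins, Lee and Yang \cite{CCLY19} repeatedly reweights the rows of $A$ using the \emph{leverage scores} $\tau_i(A)=a_i^\top(A^\top A)^{-1}a_i$. Up to the constant in $\eps$, it finds weights $w\ge0$ such that
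\begin{equation}\label{eq:weights}
\sum_{i=1}^n w_i\le(1+\eps)d,\qquad a_i^\top(A^\top\diag(w)A)^{-1}a_i\le1+\eps\quad\text{for all }i.
\end{equation}
Then $Q=(1+\eps)A^\top\diag(w)A$ is a $3\eps$-rounding. It is also an $\eps$-approximate John ellipsoid, because $\tr(Q_*^{-1}Q)\le(1+\eps)^2d$ whenever $E_{Q_*}\subseteq P$.

For $n\gg d$, sketching gives $(1\pm\eps)$-approximate leverage scores in time $\tilde O(\eps^{-2}nd)$ \cite{DMMW12,CW13}, and solves \eqref{eq:weights} within the same bound \cite{CCLY19,SYYZ22}. The bottleneck is multiplying $A$ by about $\eps^{-2}$ vectors. Woodruff and Yasuda \cite{WY25} batched such products and applied fast rectangular matrix multiplication \cite{Cop82}. When $d\gg\poly(\eps^{-1}\log n)$, this brings the two running times down to $\tilde O(nd)$ and $\tilde O(\eps^{-1}nd)$. They asked whether the latter is possible without fast matrix multiplication, and whether nearly linear time is possible.

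Existing reductions do not address this regime. B\"urgisser, Karpinski and Lickteig \cite{BKL91} showed that several \emph{exact} problems of linear algebra are as hard as matrix multiplication for computation trees, and we follow their model. Musco, Netrapalli, Sidford, Ubaru and Woodruff \cite{MNSUW18} reduced triangle detection to approximating effective resistances, which are leverage scores up to edge weights. Their reduction applies to arbitrary algorithms, but takes $\eps$ polynomially small in the dimension, so it says nothing once an additive term $n\poly(\eps^{-1})$ is allowed. The lower bound of \cite{LYJGH26} for John ellipsoids concerns one averaging rule for the iteration of \cite{CCLY19}.

\subsection{Our results}

We show that any algorithm for these problems contains an algorithm for \emph{exact} matrix multiplication.

An \emph{algorithm}, for fixed $n,d,\eps$, is a finite computation tree over $\R$. A node forms an affine combination, a product, a reciprocal or a square root of earlier values, or branches on a sign. Coefficients may be arbitrary reals, and may be random. The \emph{cost} is the largest number of products, reciprocals and square roots on a path. Linear operations and branching are free, and hence so are bounded rounding and table lookups. A real RAM program with these operations and worst-case time $T$ has cost $O(T)$. This covers \cite{CCLY19,WY25}, where inverse matrix square roots can be replaced by Cholesky factors. It does not cover algorithms whose time grows with the condition number or the bit length of the input.

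Let $\BR(a,b,c)$ be the border rank of multiplying an $a\times b$ by a $b\times c$ matrix. The schoolbook method uses $abc$ multiplications, and we call $abc$ the \emph{size} of the product. An inequality $\BR(a,b,c)\le(abc)^{1-\zeta}$ with $abc>1$ is a fast matrix multiplication algorithm: by recursion it gives the exponent $\omega\le3(1-\zeta)$ \cite{Bin80}.

\begin{table}[ht]
\centering
\caption{Running times, and the size of the matrix product that we extract from any algorithm, for $n\gg d\gg\poly(\eps^{-1}\log n)$. Logarithmic factors are omitted.}
\begin{tabular}{llll}
\toprule
Problem & Schoolbook only & Time in \cite{WY25} & Size extracted\\
\midrule
Leverage scores & $\eps^{-2}nd$ \cite{DMMW12,CW13} & $nd$ & $\eps^{-2}nd$ (Theorem \ref{thm:lev})\\
John ellipsoid & $\eps^{-2}nd$ \cite{CCLY19,SYYZ22} & $\eps^{-1}nd$ & $\eps^{-2}nd$ (Theorem \ref{thm:john})\\
Rounding & $\eps^{-2}nd$ \cite{CCLY19,SYYZ22} & $\eps^{-1}nd$ & $\eps^{-1}nd$ (Theorem \ref{thm:round})\\
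\bottomrule
\end{tabular}
\end{table}

Throughout, $c>0$ is a sufficiently small and $C$ a sufficiently large absolute constant.

\subsubsection{Optimality of sketching for leverage scores}

\begin{Theorem}\label{thm:lev}
Let $0<\eps\le1/20$, $d\ge C$ and $n\ge2d$. Suppose that an algorithm of cost $T$ outputs $\tau_1',\dots,\tau_n'$ such that, for every $A$ and every $i$, we have $\tau_i'=(1\pm\eps)\tau_i(A)$ with probability at least $2/3$. Then
\[
T\ge c\cdot\BR\bigl(n,d,\min\{d,\lceil\eps^{-2}\rceil\}\bigr).
\]
\end{Theorem}

Up to a logarithmic factor, this is the product computed by the Johnson--Lindenstrauss approach. Let $\omega(a,1,s)$ be the exponent of multiplying a $d^a\times d$ by a $d\times d^s$ matrix.

\begin{Corollary}\label{cor:exponent}
Fix $a\ge4$ and $b>0$, and let $n=\lceil d^a\rceil$ and $\eps=d^{-b}$. The optimal number of operations for the problem in Theorem \ref{thm:lev}, in our model, is $d^{\,\omega(a,1,\min\{1,2b\})+o(1)}$.
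\end{Corollary}
\begin{proof}
Border rank and arithmetic complexity define the same exponents \cite{Bin80,LR83}, which gives the lower bound. If $b\ge1/2$, compute the scores exactly using two products with exponent $\omega(a,1,1)$. If $b<1/2$, a sparse subspace embedding with $O(d^2/\eps^2)\le O(d^3)$ rows \cite{CW13} gives a $(1\pm\eps/10)$ spectral approximation to $A^\top A$ in time $O(nd+d^5)=O(nd)$. It remains to multiply $A$ by one $d\times O(\eps^{-2}\log n)$ matrix \cite{DMMW12,WY25}.
\end{proof}

Thus, for these parameters, the linear time leverage score algorithm of \cite{WY25} extends exactly as far as linear time rectangular matrix multiplication does.

\subsubsection{John ellipsoids and roundings}

An ellipsoid is described by only $O(d^2)$ numbers, so an algorithm for it need not estimate any individual leverage score. Nevertheless, it has to compute a product of nearly the same size.

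\begin{Theorem}\label{thm:john}
Let $0<\eps\le c$, $n\ge d^4$ and $d\ge C\eps^{-2}\log n$. Suppose that an algorithm of cost $T$ outputs an $\eps$-approximate John ellipsoid with probability at least $9/10$ on every $A$. Then there are $n'\le n$ and $m'\le d$ such that
\[
\BR(n',d,m')\le CT\qquad\text{and}\qquad n'dm'\ge\frac{c\,nd}{\eps^2\log d}.
\]
Furthermore, $\BR(n,d,d)\le C(\eps^2d)^2\,T$.
\end{Theorem}

The last inequality says that at accuracy $\eps\approx\sqrt{(\log n)/d}$, the problem is as hard as a full $n\times d$ by $d\times d$ product, up to logarithmic factors.

\begin{Theorem}\label{thm:round}
Let $0<\eps\le c$, $n\ge d^4$ and $d\ge C\eps^{-4}$. Suppose that an algorithm of cost $T$ outputs an $\eps$-rounding with probability at least $9/10$ on every $A$. Then there are $n'\le n$ and $m'\le d$ such that
\[
\BR(n',d,m')\le CT\qquad\text{and}\qquad n'dm'\ge\frac{c\,nd}{\eps\log^2n}.
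\]
\end{Theorem}

These theorems are not affected by lower order terms of the kind that appear in \cite{WY25}.

\begin{Corollary}\label{cor:fmm}
Fix $\zeta\in(0,1]$. Suppose that $\eps$-approximate John ellipsoids can be computed at cost
\[
\tilde O(\eps^{-2+\zeta}nd)+n\poly(\eps^{-1}\log n)+n^{0.1}\poly(d\eps^{-1}\log n),
\]
or $\eps$-roundings at this cost with $\eps^{-1+\zeta}$ in place of $\eps^{-2+\zeta}$. Then for suitable $n,d,\eps$, the matrix multiplication algorithm extracted by Theorem \ref{thm:john} or \ref{thm:round} uses at most $(n'dm')^{1-\zeta'}$ multiplications, for a constant $\zeta'>0$.
\end{Corollary}
\begin{proof}
Take $d=\lceil\eps^{-K}\rceil$ and $n=d^K$, with the constant $K$ so large that the last two terms are $O(nd)$. For small $\eps$, the size $n'dm'$ exceeds $CT$ by a factor of at least $\eps^{-\zeta/2}$, and $n'dm'\le nd^2=\eps^{-O(1)}$.
\end{proof}

\begin{Remark}
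The extraction differentiates one execution path of the given algorithm and takes limits. It does not invoke any known matrix multiplication algorithm. This is the sense in which fast matrix multiplication cannot be avoided. In our model, it is needed to match the running time of \cite{WY25} if the output must be an approximate John ellipsoid, as the output of their iteration is. Their theorem records only the rounding guarantee. For that guarantee we show that it is needed for any polynomial improvement in $\eps$, and in particular for nearly linear time. We do not decide whether it is needed to obtain a rounding in time $\tilde O(\eps^{-1}nd)$.
\end{Remark}

\subsubsection{Lower bounds via affine partitions}

Our inputs have the form $[X,\ XZ+tY]$ with $t\to0$, together with a few additional rows. The answer depends only on $Y$, but to learn anything about $Y$ the algorithm must cancel part of $XZ$. We show that in the limit, every algorithm behaves like a linear sketch of $Y$:
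\begin{itemize}
\item The space of matrices $Y$ is partitioned into affine subspaces, and the output depends only on the subspace that contains $Y$.
\item If such a subspace has normal space $L$, then the projection of a matrix product onto $L$ has border rank $O(T)$.
\item Although $L$ varies with $Y$, conditioning on a subspace has the same effect as conditioning on a \emph{fixed} sketch. A priori there is a Jacobian factor. We show that it is a polynomial with no complex zeros, so it is constant.
\end{itemize}
We can then bound $\dim L$ from below by statistical arguments. This is analogous in spirit to the reduction from turnstile streaming algorithms to linear sketches \cite{LNW14}, although the proofs are unrelated.

\subsection{Notation}

We write $y_i$ for the $i$-th row of $Y$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. The border rank of a real bilinear map is the least $r$ for which it is a limit of maps computable with $r$ products of linear forms. It is lower semicontinuous, does not increase under composition with linear maps, and is at least the dimension of the span of the image. Cutting into blocks shows that multiplying one argument of $\BR(\cdot,\cdot,\cdot)$ by an integer $j$ increases it by a factor of at most $j$. Given $p$ and a subspace $L\subseteq\R^{k\times m}$ with orthogonal projection $\Pi_L$, we let $\BR(L)$ be the border rank of $(U,V)\mapsto\Pi_L(UV)$ on $\R^{k\times p}\times\R^{p\times m}$.

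\section{From algorithms to affine partitions}

\subsection{The hard instances}

Let $p+m=d$, and fix a matrix $H\in\R^{(n-k)\times d}$. For $X\in\R^{k\times p}$, $Z\in\R^{p\times m}$, $Y\in\R^{k\times m}$ and $t>0$, put
\begin{equation}\label{eq:instance}
B=\begin{pmatrix}tX\quad Y\\ H\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}t^{-1}I_p&t^{-1}Z\\0&tI_m\end{pmatrix},\qquad
A=B\Lambda=\begin{pmatrix}X\quad XZ+tY\\ H\Lambda\end{pmatrix}.
\end{equation}
A \emph{$t$-tree} is a computation tree with inputs $X,Z,W$, whose coefficients may be Laurent polynomials in $t$, and whose leaves carry labels from a finite set. We always run it on $W=XZ+tY$. It can form $A$ for free. By adding sign tests, we may assume that it never inverts zero or takes the root of a negative number. This section proves the following structure theorem.

\begin{Theorem}\label{thm:flats}
Fix a deterministic $t$-tree of cost $T$. For almost every $(X,Z)$, there is a family $\cF$ of disjoint affine subspaces of $\R^{k\times m}$, called \emph{flats}, that cover almost every $Y$ and have the following properties.
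\begin{enumerate}
\item[(i)] Each flat $\ell$ has a label $\out(\ell)$ such that, for every $Y\in\ell$, the tree outputs $\out(\ell)$ for all sufficiently small $t$.
\item[(ii)] There is a measure $\mu$ on $\cF$ with $\int f=\int_{\cF}(\int_\ell f)\,d\mu(\ell)$ for all measurable $f\ge0$. The integrals of $f$ are with respect to Lebesgue measure on $\R^{k\times m}$ and on $\ell$.
\item[(iii)] The normal space $L$ of every flat satisfies $\BR(L)\le6T$.
\end{enumerate}
\end{Theorem}

\subsection{Expanding a computation}

A \emph{chain} on $\R^\nu$ is a list of functions $g_1,\dots,g_\kappa$ defined as follows by real polynomials $\Psi_1,\dots,\Psi_\kappa$. Let $O_0=\R^\nu$. On $O_{j-1}$, set
\[
\rho_{<j}=(g_l^{1/2},g_l^{-1/2})_{l<j},\qquad g_j(y)=\Psi_j(y,\rho_{<j}(y)),
\]
and let $O_j=\{y\in O_{j-1}:g_j(y)>0\}$. A \emph{cell} is a connected component of $O_\kappa$. A function is \emph{elementary} if it is a polynomial in $y$ and $\rho=\rho_{<\kappa+1}$. Elementary functions are real analytic on $O_\kappa$. By induction on $j$, their partial derivatives are elementary.

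\begin{Lemma}\label{lem:expand}
Almost all triples $w=(X,Z,Y)$ are covered by countably many disjoint sets $\Omega$, each of which is a cell of some chain and comes with a root-to-leaf path and an integer $q\ge1$. With $t=\theta^q$, the following holds near each point of $\Omega$ for all small $\theta>0$.

The tree follows the path. Each value on the path is either identically zero or equal to $\pm\theta^{e_j}F_j(w,\theta)$, where $e_j$ is an integer, $F_j$ is analytic near $\Omega\times\{0\}$, and $F_j(w,0)=g_j(w)$. Every member $g_j$ of the chain arises in this way.
\end{Lemma}
\begin{proof}
We go down the tree, treating the input entries as the first values computed. We maintain the statement for the part of the path traversed so far, and also that the Taylor coefficients in $\theta$ of every $F_j$ are elementary. We start with the empty chain and $q=1$.

A sign test has a fixed outcome, since $g_j>0$. An input entry, an affine combination or a product has the form $\theta^e\tilde F(w,\theta)$, with $\tilde F$ analytic and with elementary Taylor coefficients. The same holds for the reciprocal or square root of a nonzero value: factor out $g_j$ and use the binomial series, first doubling $q$ in the case of a root.

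If all coefficients of $\tilde F$ vanish identically on $\Omega$, then the new value is zero. Otherwise, let $g$ be the first that does not. Its zero set is null, because $g$ is analytic and $\Omega$ is connected. Append $g$ to the chain where $g>0$, append $-g$ where $g<0$, and continue separately in each connected component.
\end{proof}

\subsection{Partitioning a cell}

The first step below is the classical fact that a gradient map of constant rank has affine fibers \cite{CL57,HN59}. The remaining steps use the algebraic form of a chain.

\begin{Lemma}\label{lem:cell}
Let $\Omega\subseteq\R^\nu$ be a cell of a chain $g=(g_1,\dots,g_\kappa)$. There is $\lambda\in\R^\kappa$ such that the map $\pi=(g,\nabla\langle\lambda,g\rangle)$ has the following property. Almost all of $\Omega$ is partitioned into entire affine subspaces contained in $\Omega$, the one through $y$ being $y+\ker\D\pi(y)$. This partition satisfies (ii) for functions on $\Omega$.
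\end{Lemma}
\begin{proof}
\emph{Local fibers.} Let $G(y,\lambda)=\langle\lambda,g(y)\rangle$. By analyticity, its Hessian in $(y,\lambda)$ has maximal rank outside a closed null set. Near a point of maximal rank, the constant rank theorem shows that the image of $\nabla G$ is a manifold whose tangent space is the image of the Hessian. That space is therefore constant along a fiber of $\nabla G$. So is its orthogonal complement, the kernel of the Hessian, which is the tangent space of the fiber. Hence the fiber is locally affine.

By Fubini's theorem, we can fix $\lambda$ so that the Hessian has maximal rank for almost all $y$. Let $\Omega_0$ be the open set of such $y$ at which $\D\pi$ also has maximal rank. It has full measure in $\Omega$. Up to the order of coordinates, $\nabla G(y,\lambda)=\pi(y)$. So $h\in\ker\D\pi(y)$ implies that $(h,0)$ is in the kernel of the Hessian, and we obtain
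\begin{equation}\label{eq:local}
\pi(y+h)=\pi(y)\qquad\text{for $y\in\Omega_0$ and all small $h\in\ker\D\pi(y)$.}
\end{equation}

\emph{Global fibers.} Fix $y_0\in\Omega_0$, and let $\mathcal K=\ker\D\pi(y_0)$. On a small ball $\mathcal B\subseteq\mathcal K^\perp$ about the origin, $b\mapsto\pi(y_0+b)$ is an injective immersion. Moreover, $\ker\D\pi(y_0+b)=\{K(b)h+h:h\in\mathcal K\}$ for linear maps $K(b):\mathcal K\to\mathcal K^\perp$ that depend analytically on $b$. Define
\[
\Phi(b,h)=y_0+b+K(b)h+h.
\]
Since $\pi$ is elementary, we have $\pi(y)=\Psi(y,\rho(y))$ for a polynomial map $\Psi$ whose first coordinates are $\Psi_1,\dots,\Psi_\kappa$. As $\pi$ determines $\rho$, equation \eqref{eq:local} gives
\begin{equation}\label{eq:global}
\Psi\bigl(\Phi(b,h),\rho(y_0+b)\bigr)=\pi(y_0+b)
\end{equation}
for small $h$. This is a polynomial identity in $h$, so it holds for all \emph{complex} $h$. For real $h$, induction on $j$ now shows that $\Phi(b,h)\in O_j$ and $g_j(\Phi(b,h))=g_j(y_0+b)$. The affine subspace $\Phi(b,\mathcal K)$ is connected, so it lies in $\Omega$, and $\pi$ equals $\pi(y_0+b)$ on it. In particular, $\Phi$ is injective on $\mathcal B\times\mathcal K$.

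\emph{The Jacobian.} The Jacobian determinant of $\Phi$ is that of $\D_b\Phi(b,h):\mathcal K^\perp\to\mathcal K^\perp$. It is a polynomial in $h$ and equals $1$ at $h=0$. Suppose that it vanishes at a complex $h$, so that $\D_b\Phi(b,h)\xi=0$ for a complex vector $\xi\ne0$. Differentiate \eqref{eq:global} with respect to $b$ in the direction $\xi$. The first argument of $\Psi$ has derivative zero. The $j$-th coordinate then shows that $\partial_\xi\rho_{<j}=0$ implies $\partial_\xi g_j=0$ at $y_0+b$. By induction $\partial_\xi\rho=0$, and hence $\partial_\xi\pi(y_0+b)=0$. This contradicts the immersion property. A polynomial with no complex zeros is constant, so the Jacobian is $1$.

Thus $\Phi$ is a volume-preserving diffeomorphism onto an open subset of $\Omega$. On this set, $\pi(\Phi(b,h))=\pi(y_0+b)$ shows that the subspace through $y$ is $y+\ker\D\pi(y)$, regardless of the choice of $y_0$. Fubini's theorem gives (ii) there, with $d\mu=\det(I+K(b)^\top K(b))^{-1/2}\,db$. Countably many such sets cover $\Omega_0$. Each is a union of subspaces of the partition, so we may make them disjoint and add the measures.
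\end{proof}

\subsection{Extracting a matrix product}

We use the derivative inequality of Baur and Strassen \cite{BS83} and the truncation of Taylor series from \cite{Str73}. We include the short arguments, since our trees have square roots.

\begin{proof}[Proof of Theorem \ref{thm:flats}]
For almost every $(X_0,Z_0)$, the slices of the sets $\Omega$ from Lemma \ref{lem:expand} cover almost every $Y$. Each slice is a countable union of cells of the chain obtained by substituting $(X_0,Z_0)$. Applying Lemma \ref{lem:cell} to each of these cells gives (i) and (ii).

For (iii), fix a point $Y_0$ of a flat, and let $\lambda$ and $\pi$ belong to its cell. With $F=(F_1,\dots,F_\kappa)$, set
\[
\pi_\theta(X,Z,Y)=\bigl(F,\nabla_Y\langle\lambda,F\rangle\bigr).
\]
This is jointly analytic near $(X_0,Z_0,Y_0)$ and $\theta=0$, and $\pi_0(X_0,Z_0,\cdot)=\pi$.

Fix a small $\theta>0$ and replace the identically zero values on the path by the constant $0$. The path becomes a straight-line program in $(X,Z,W)$ of cost at most $T$. It computes $F$, and all of its operations are analytic at our point. Reverse-mode differentiation adds two costly operations for each product, reciprocal or root. Since $\nabla_Y=t\nabla_W$, we can compute $\pi_\theta$ at cost $3T$.

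Now make the affine substitution
\[
X=X_0+U,\qquad Z=Z_0+V,\qquad W=X_0Z_0+UZ_0+X_0V+tY_0,
\]
under which $Y=Y_0-UV/t$. For each value in the program, consider the part of its Taylor series at $U=V=0$ that is bilinear in $(U,V)$. It is a linear combination of earlier bilinear parts, plus at most two new products of a linear form in $U$ with a linear form in $V$ if the operation is costly. So the bilinear part of $\pi_\theta$ has rank at most $6T$. By the chain rule, it equals
\[
\D_X\D_Z\pi_\theta[U,V]-t^{-1}\D_Y\pi_\theta[UV],
\]
with derivatives taken at $(X_0,Z_0,Y_0)$. Multiply by $-t$ and let $\theta\to0$. We find that $(U,V)\mapsto\D\pi(Y_0)[UV]$ has border rank at most $6T$. The kernel of $\D\pi(Y_0)$ is $L^\perp$, so $\Pi_L$ factors through it.
\end{proof}

It remains to pass from a subspace to an ordinary matrix product. We do this by degenerating to a Borel-fixed subspace, a standard device in the study of border rank \cite{LM17}.

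\begin{Lemma}\label{lem:rectangle}
Let $L\subseteq\R^{k\times m}$ have dimension $r\ge1$. Then $\BR(k',p,m')\le\BR(L)$ for some $k'\le k$ and $m'\le m$ with $k'm'\ge r/(1+\ln m)$. Furthermore, $\BR(k,p,m)\le9(km/r)^2\,\BR(L)$.
\end{Lemma}
\begin{proof}
Let $\mathcal C$ be the set of $r$-dimensional subspaces $L'$ with $\BR(L')\le\BR(L)$. It is closed. It is also invariant under invertible row and column operations, which can be absorbed into $U$ and $V$.

Scale row $i$ by $\theta^{mi}$ and column $j$ by $\theta^j$. The exponents $mi+j$ are distinct, so an echelon basis shows that as $\theta\to0$, the image of $L$ tends to the span of the matrix units in some set $\mathcal D\subseteq[k]\times[m]$. Among all sets $\mathcal D$ whose span is in $\mathcal C$, choose one minimizing $\sum_{(i,j)\in\mathcal D}(i+j)$. Apply the row operation $e_i\mapsto e_{i-1}+\theta e_i$ and let $\theta\to0$. This moves $(i,j)\in\mathcal D$ to $(i-1,j)$ whenever the latter is not in $\mathcal D$, and changes nothing else. By minimality, nothing moves. The same holds for columns, so $\mathcal D$ is a Young diagram with $r$ boxes. Thus $(k',m')\in\mathcal D$ implies $\BR(k',p,m')\le\BR(L)$.

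The column heights $k_j$ sum to $r$, so $jk_j\ge r/(1+\ln m)$ for some $j$. This is the first claim. For the second, let $\beta=r/(km)$. The box $(\lceil\beta k/2\rceil,\lceil\beta m/2\rceil)$ is in $\mathcal D$, since otherwise $\mathcal D$ has fewer than $\beta km$ boxes. Now cut the full product into $\lceil2/\beta\rceil^2\le9/\beta^2$ blocks.
\end{proof}

\section{Lower bounds}

All three proofs remove the randomness in the same way. Draw $X,Z$ with standard Gaussian entries, and draw $Y$ from a distribution with a density. Suppose that certain labels are declared wrong for each $Y$, and that for almost every $(X,Z,Y)$ and all small $t$, a randomized $t$-tree outputs a wrong label with probability at most $\delta$. By Theorem \ref{thm:flats}(i) the label almost surely stabilizes as $t\to0$. By dominated convergence, the limiting label is wrong with probability at most $\delta$. Given several such error probabilities, we can fix the random coefficients and $(X,Z)$ so that Theorem \ref{thm:flats} applies and a chosen weighted sum of the errors is at most its mean. We call this \emph{fixing a partition}.

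For a flat $\ell$ with normal space $L$, write $r=\dim L$ and $\Pi=\Pi_L$, and let $z$ be the common value of $\Pi Y$ on $\ell$. Let $\ell(Y)$ be the flat through $Y$. If $Y$ has density $f$, then by (ii), $\ell(Y)$ has density $\int_\ell f$ with respect to $\mu$. This is the density at $z$ of the projection of $Y$ onto the \emph{fixed} subspace $L$. Given $\ell(Y)=\ell$, the density of $Y$ is proportional to $f$ on $\ell$.

\subsection{Gaussian inputs}

Let $0<\eta\le1$. Under $\cG_0$, the entries of $Y$ are independent standard Gaussians. For $i\in[k]$, the distribution $\cG_i$ is the same except that the entries of row $i$ have variance $1+\eta$.

\begin{Lemma}\label{lem:gauss}
Let $\gamma=\eta\sqrt{\E_{\cG_0}[r]/k}$, and let $i\in[k]$ be uniformly random.
\begin{enumerate}
\item[(a)] The total variation distance between the laws of $\ell(Y)$ under $\cG_0$ and $\cG_i$ is at most $\gamma/2$ on average over $i$.
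\item[(b)] One can couple $Y\sim\cG_0$, independent of $i$, with $Y'\sim\cG_i$ so that with probability at least $1-\gamma/2-2\gamma^2$, both $\ell(Y)=\ell(Y')$ and $|y_i'-\sqrt{1+\eta}\,y_i|\le1$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Expectations are under $\cG_0$. The Kullback--Leibler divergence from the law of $\ell(Y)$ to that of $\ell(\sigma Y)$ is $\E[r\ln\sigma+\frac12(\sigma^{-2}-1)|z|^2]$. It is nonnegative and vanishes at $\sigma=1$, so its derivative there is zero. Hence $\E|z|^2=\E r$.

Let $\Gamma_i$ be the compression to $L$ of the projection onto row $i$. Then $\Gamma_i\succeq0$ and $\sum_i\Gamma_i=I_L$. Under $\cG_i$, the projection onto $L$ has covariance $I+\eta\Gamma_i$. The divergence between the two laws in (a) is therefore
\[
\tfrac12\E\bigl[\ln\det(I+\eta\Gamma_i)+z^\top((I+\eta\Gamma_i)^{-1}-I)z\bigr]
\le\tfrac12\E\bigl[\eta\tr\Gamma_i-(\eta-\eta^2)z^\top\Gamma_iz\bigr].
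\]
The sum over $i$ is at most $\eta^2\E[r]/2$. Pinsker's and Jensen's inequalities give (a).

For (b), couple the flats optimally, and suppose that both equal $\ell$. Let $\Delta$ be the $m\times m$ diagonal block of $\Pi$ for row $i$. Given $\ell$, we have $y_i=z_i+\xi$ with $\xi\sim N(0,I-\Delta)$. The conditional law of $y_i'$ is obtained by reweighting by $\exp(\eta|y_i|^2/(2+2\eta))$. Completing the square in an eigenbasis of $\Delta$ shows that we may take
\[
y_i'=Rz_i+R^{1/2}\xi,\qquad R=(1+\eta)(I+\eta\Delta)^{-1}.
\]
As $0\preceq\Delta\preceq I$, both $R-\sqrt{1+\eta}\,I$ and $R^{1/2}-\sqrt{1+\eta}\,I$ are small: the first has norm at most $\eta$, and the second has squared Frobenius norm at most $\eta^2\tr\Delta$. So the conditional mean of $|y_i'-\sqrt{1+\eta}\,y_i|^2$ is at most $\eta^2(|z_i|^2+\tr\Delta)$. Averaging over $i$ gives $\eta^2(|z|^2+r)/k$, whose expectation is $2\gamma^2$. Markov's inequality completes the proof.
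\end{proof}

\subsection{Leverage scores}

\begin{proof}[Proof of Theorem \ref{thm:lev}]
Let $s=\min\{d,\lceil\eps^{-2}\rceil\}$. Increase $\eps$, if necessary, to $\sqrt{200/\lfloor d/2\rfloor}$. Then $m=\lceil200/\eps^2\rceil$ satisfies $s/3\le m\le d/2$. Use \eqref{eq:instance} with $p=d-m$, $k=n-d$ and $H=KI_d$, and let $\eta=20\eps$. Choose $K$ so large that $|Y|^2<\eps K^2$ with probability at least $0.99$ under each of $\cG_0,\dots,\cG_k$. On this event, for $i\le k$ and small $t$,
\[
K^2\tau_i(A)=K^2\tau_i(B)=(1\pm\eps)|y_i|^2.
\]
By Chebyshev's inequality, $|y_i|^2$ is within a factor $1\pm\eps$ of its mean with probability at least $0.99$.

Run the algorithm and output the label $\{i\le k:K^2\tau_i'>(1+10\eps)m\}$, at no additional cost. We have $(1+\eps)^3\le1+10\eps<(1+\eta)(1-\eps)^3$. So the limiting label contains $i$ with probability at most $1/3+0.02$ under $\cG_0$, and omits $i$ with probability at most $1/3+0.02$ under $\cG_i$. Fix a partition for which the sum of these two errors, averaged over $i$, is at most $3/4$. Lemma \ref{lem:gauss}(a) gives $\gamma\ge1/2$. Some flat thus has $r\ge k/(4\eta^2)=\Omega(km)$. By Theorem \ref{thm:flats}(iii) and Lemma \ref{lem:rectangle},
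\[
\BR(n,d,s)\le12\,\BR(k,p,m)=O(T).\qedhere
\]
\end{proof}

\subsection{John ellipsoids}\label{sec:john}

We first convert an ellipsoid into a label. Given the output $Q$ for $A$, compute
\[
\tilde Q=\Lambda^{-\top}Q\Lambda^{-1},\qquad S=\tilde Q_{22}/m,\qquad N_0=4(I+S)^{-2},
\]
where $\tilde Q_{22}$ is the lower right $m\times m$ block. This costs $O(d^3)$. If $Q$ is an approximate John ellipsoid or a rounding for $A$, then $\tilde Q$ is one for $B$. Using comparisons, round $N_0$ to a label $N$ from a fixed finite set of matrices, with $0\preceq N\preceq4I$ and $\|N-N_0\|\le\eps$. If $Q$ is not positive definite, output $N=0$.

If the ellipsoid is inscribed, then $b^\top\tilde Q^{-1}b\le1$ for every row $b$ of $B$. The last $m$ coordinates $y$ of $b$ satisfy $y^\top\tilde Q_{22}^{-1}y\le b^\top\tilde Q^{-1}b$ by taking a Schur complement, so $y^\top S^{-1}y\le m$. Since $N_0\preceq S^{-1}$, success of the algorithm implies
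\begin{equation}\label{eq:feasible}
y_i^\top Ny_i\le m+\eps|y_i|^2\qquad\text{for all }i\in[k].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:john}]
Let $m=\lfloor d/2\rfloor$, $p=d-m$, $k=n-d$, $H=\diag(I_p,\sqrt m\,I_m)$ and $\eta=100\eps$. Call $Y$ \emph{typical} if $|y_i|^2<(1+\eps)m$ for all $i$ and $Y^\top Y\succeq(1-\eps)kI$. By standard Gaussian concentration and our assumptions on $n$ and $d$, this has probability at least $0.99$ under $\cG_0$.

We claim that if $Y$ is typical, $t$ is small and the algorithm succeeds, then
\begin{equation}\label{eq:trace}
\tr N\ge(1-15\eps)m.
\end{equation}
The matrix $\diag(I_p,(1+\eps)mI_m)$ defines an inscribed ellipsoid for $B$, so $\det\tilde Q\le e^{2\eps d}(1+\eps)^mm^m$. The first $p$ rows of $H$ force the diagonal entries of $(\tilde Q^{-1})_{11}$ to be at most $1$. By Hadamard's inequality,
\[
\det\tilde Q_{22}=\det\tilde Q\cdot\det\bigl((\tilde Q^{-1})_{11}\bigr)\le\det\tilde Q.
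\]
Hence $\ln\det S\le7\eps m$. The other rows of $H$ give $\tr S^{-1}\le m$. For $x>0$,
\[
x-\frac{4x^2}{(1+x)^2}=\frac{x(x-1)^2}{(1+x)^2}\le\frac{(x-1)^2}{\max\{1,x\}}\le2(x-1-\ln x).
\]
Summing over the eigenvalues $x$ of $S^{-1}$ gives $\tr N_0\ge2m-\tr S^{-1}-2\ln\det S\ge(1-14\eps)m$, which proves \eqref{eq:trace}.

Let $\delta_0$ be the probability under $\cG_0$ that $Y$ is typical and the limiting label violates \eqref{eq:feasible} or \eqref{eq:trace}. Let $\delta_1$ be the probability under $\cG_i$, for random $i$, that it violates \eqref{eq:feasible}. Fix a partition with $\delta_0+\delta_1\le0.2$.

Suppose that $Y$ is typical and both conditions hold. Then the numbers $y_i^\top Ny_i$ are at most $(1+2\eps)m$, and their average is at least $(1-\eps)\tr N\ge(1-16\eps)m$. At least half of them are therefore at least $(1-34\eps)m$. For such an $i$, if the coupling of Lemma \ref{lem:gauss}(b) succeeds, then $Y'$ has the same label $N$, we have $|y_i'|^2\le2m$, and
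\[
|N^{1/2}y_i'|\ge\sqrt{(1+100\eps)(1-34\eps)m}-2\ge(1+20\eps)\sqrt m.
\]
Here we used that $\eps$ is small and $\eps\sqrt m\ge2$. So $Y'$ violates \eqref{eq:feasible}, and
\[
\delta_1\ge\tfrac12(0.99-\delta_0)-\gamma/2-2\gamma^2.
\]
This forces $\gamma\ge1/4$, so some flat has $r=\Omega(n/\eps^2)$.

Theorem \ref{thm:flats}(iii) gives $r\le\BR(L)\le6T+O(d^3)$. Since $n\ge d^4$, the last term is at most $r/2$, and so $\BR(L)\le12T$. Both conclusions now follow from Lemma \ref{lem:rectangle}, using $k\ge n/2$, $p\ge d/2$ and $m\ge d/3$.
\end{proof}

\subsection{Roundings}

The rounding guarantee is informative only for bodies on which John's bound is nearly tight, so we now place the rows of $Y$ near vertices of a cube. We use the following form of Razborov's corruption lemma \cite{Raz92}. It is the case $\epsilon=1/2$ of \cite[Lemma 4]{BFPS15}.

\begin{Theorem}[\cite{Raz92,BFPS15}]\label{thm:razborov}
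Let $u\equiv3\pmod4$ be sufficiently large. For $j\in\{0,1\}$, let $\cH_j$ be uniform on the pairs $(I,J)$ of subsets of $[u]$ with $|I|=|J|=(u+1)/4$ and $|I\cap J|=j$. If $h(I,J)=h_1(I)h_2(J)$ with $h_1,h_2\ge0$, then
\[
\E_{\cH_1}h\ge\tfrac12\E_{\cH_0}h-2^{-u/200}\max h.
\]
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Let $s=\lfloor1/(10\eps)\rfloor$, let $m$ be the largest multiple of $s$ that is at most $d/2$, and let $p=d-m$. Split $[m]$ into $s$ equal blocks, and let $\beta(j)$ be the block of $j$. There is a $4$-wise independent family of $O(m^2)$ vectors in $\{\pm1\}^m$ \cite{ABI86}. Repeating it gives such a family $\sigma_1,\dots,\sigma_k$ with $n/4\le k\le n/2$. Let the rows of $H$ be $e_1,\dots,e_p$, repeated as needed. We use the label $N$ from Section \ref{sec:john}.

Delete at most three elements of $[k]\times[s]$ to get a universe of size $u\equiv3\pmod4$. For a subset $I$, define $M_I\in\R^{k\times m}$ by
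\[
(M_I)_{ij}=\sigma_{ij}\bigl(2\cdot\mathbf 1[(i,\beta(j))\in I]-\tfrac12\bigr).
\]
Draw $(I,J)$ from $\cH_0$ or $\cH_1$. Let $M=M_I+M_J$ and $Y=M+n^{-2}G$, where $G$ is standard Gaussian. The entries of $M$ are $\pm1$, except that an element of $I\cap J$ produces a block of entries $\pm3$. Also $|M_I|\le n$, and $|Y-M|\le\eps$ with probability at least $0.99$.

\emph{Disjoint sets.} Call a label \emph{tight} if $N_{jj}\ge1-9\eps$ for all $j$. Suppose that all entries of $Y$ are at most $1+\eps$ in absolute value, $t$ is small, and the algorithm succeeds. For every $v\in\{\pm1\}^p$ and $j\in[m]$, the point $x=(v,e_j/(1+2\eps))$ satisfies $\|Bx\|_\infty\le1$, so $x^\top\tilde Qx\le(1+\eps)d$. For $l\le p$ we have $\tilde Q_{ll}\ge1/(\tilde Q^{-1})_{ll}\ge1$. Averaging over $v$ gives
\[
p+\frac{mS_{jj}}{(1+2\eps)^2}\le(1+\eps)d,
\]
so $S_{jj}\le1+8\eps$. Since $N_0\succeq2I-S$, the label is tight.

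\emph{Intersecting sets.} For a label $N$, define
\[
\xi_i=\sum_{a,b\in[s]}\Bigl|\sum_{j\ne j':\ \beta(j)=a,\ \beta(j')=b}\sigma_{ij}\sigma_{ij'}N_{jj'}\Bigr|.
\]
By $4$-wise independence and Cauchy--Schwarz, the average of $\xi_i$ is at most $\sqrt2\,s|N|\le6s\sqrt m$. Call row $i$ \emph{exceptional} if $\xi_i>\eps m$. Since $d\ge C\eps^{-4}$, at most $u/400$ elements of the universe lie in exceptional rows. Suppose that $N$ is tight and that the element of $I\cap J$ lies in a row $i$ that is not exceptional. The $i$-th row $M_i$ of $M$ then satisfies
\[
M_i^\top NM_i\ge(1-9\eps)(1+8/s)m-9\xi_i\ge(1+60\eps)m.
\]
If $|Y-M|\le\eps$, it follows that $y_i^\top Ny_i\ge(1+50\eps)m$ and $|y_i|^2\le2m$, so \eqref{eq:feasible} fails.

Let $\chi_\ell(I,J)$ indicate that $I\cap J$ avoids the exceptional rows of $\out(\ell)$. By the two cases above, we can fix a partition for which
\begin{equation}\label{eq:errors}
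\Pr_{\cH_0}[\out(\ell)\text{ is not tight}]+\Pr_{\cH_1}[\out(\ell)\text{ is tight and }\chi_\ell=1]\le0.22.
\end{equation}

\emph{Flats are mixtures of products.} Let $r_*$ be the largest codimension of a flat, and let $\phi_v$ be the density of $N(0,vI)$ on $L$. Put $v=n^{-4}$. Given $(I,J)$, the density of the flat $\ell$ is
\[
\phi_v(z-\Pi M)=\int_Lh_{\ell,w}(I,J)\,dw,\qquad
h_{\ell,w}(I,J)=\phi_{v/2}(w-\Pi M_I)\,\phi_{v/2}(z-w-\Pi M_J).
\]
If $|x|\le n$, then $|w|^2/(2n^2)\le|w-x|^2/v+1$, so $\phi_{v/2}(w-x)\le e\,(2n^6)^{r_*/2}\phi_{n^2}(w)$. Therefore
\begin{equation}\label{eq:mass}
\int_{\cF}\int_L\max h_{\ell,w}\,dw\,d\mu\le e^2(2n^6)^{r_*}\int_{\cF}\phi_{2n^2}(z)\,d\mu=e^2(2n^6)^{r_*}.
\end{equation}
The last integral equals $1$ because $\phi_{2n^2}(z)$ is the density of $\ell(Y)$ for $Y\sim N(0,2n^2I)$.

Splitting according to which elements of exceptional rows belong to $I$ writes $\chi_\ell$ as a sum of at most $2^{u/400}$ indicators of rectangles. Also $\chi_\ell=1$ on disjoint pairs. Theorem \ref{thm:razborov} thus gives
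\[
\E_{\cH_1}[\chi_\ell h_{\ell,w}]\ge\tfrac12\E_{\cH_0}[h_{\ell,w}]-2^{-u/400}\max h_{\ell,w}.
\]
Integrate over $w$ and over the flats with tight labels. By \eqref{eq:errors} and \eqref{eq:mass}, we get $2^{-u/400}e^2(2n^6)^{r_*}\ge1/4$. Hence
\[
r_*=\Omega(u/\log n)=\Omega\bigl(n/(\eps\log n)\bigr).
\]
For a flat of codimension $r_*$, we have $r_*\le\BR(L)\le6T+O(d^3)$. Since $n\ge d^4$, this again gives $\BR(L)\le12T$, and Lemma \ref{lem:rectangle} finishes the proof.
\end{proof}

\section{Future directions}

For leverage scores and approximate John ellipsoids, our bounds show that the factor $\eps^{-2}$ in the sketching algorithms is the limit of what is possible in our model without fast matrix multiplication. For roundings there remains a gap between $\eps^{-1}$ and $\eps^{-2}$. Our Gaussian instances cannot close it, since their polytopes admit roundings with far smaller distortion than $\sqrt d$ in the directions that matter.

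\begin{Question}
Can an $\eps$-rounding be computed in time $\tilde O(\eps^{-1}nd)$, for $n\gg d$, without fast matrix multiplication?
\end{Question}

Theorem \ref{thm:john} determines the size of the extracted product up to a logarithmic factor, but for $d\gg\eps^{-2}\log n$ it does not determine its shape.

\begin{Question}
Does every algorithm for $\eps$-approximate John ellipsoids cost $\tilde\Omega(\BR(n,d,\lceil\eps^{-2}\rceil))$ in this regime?
\end{Question}

Finally, our instances become arbitrarily ill-conditioned as $t\to0$. Some such feature is unavoidable when branching is free, since inputs of bounded precision can then be handled by table lookup. A different method would be needed to answer the following.

\begin{Question}
Do analogous lower bounds hold in the word RAM, for integer matrices with polynomially bounded entries?
\end{Question}

\begin{thebibliography}{MNSUW18}
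\bibitem[ABI86]{ABI86} N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.
\bibitem[BS83]{BS83} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.} 22, 1983.
\bibitem[Bin80]{Bin80} D. Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo} 17, 1980.
\bibitem[BFPS15]{BFPS15} G. Braun, S. Fiorini, S. Pokutta and D. Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Math. Oper. Res.} 40, 2015. Numbering as in arXiv:1204.0957.
\bibitem[BKL91]{BKL91} P. B\"urgisser, M. Karpinski and T. Lickteig. Some computational problems in linear algebra as hard as matrix multiplication. \emph{Comput. Complexity} 1, 1991.
\bibitem[CL57]{CL57} S.-S. Chern and R. K. Lashof. On the total curvature of immersed manifolds. \emph{Amer. J. Math.} 79, 1957.
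\bibitem[CW13]{CW13} K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. \emph{STOC}, 2013.
\bibitem[CCLY19]{CCLY19} M. B. Cohen, B. Cousins, Y. T. Lee and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. \emph{COLT}, 2019.
\bibitem[Cop82]{Cop82} D. Coppersmith. Rapid multiplication of rectangular matrices. \emph{SIAM J. Comput.} 11, 1982.
\bibitem[DMMW12]{DMMW12} P. Drineas, M. Magdon-Ismail, M. W. Mahoney and D. P. Woodruff. Fast approximation of matrix coherence and statistical leverage. \emph{JMLR} 13, 2012.
\bibitem[HN59]{HN59} P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. \emph{Amer. J. Math.} 81, 1959.
\bibitem[Joh48]{Joh48} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, 1948.
\bibitem[LM17]{LM17} J. M. Landsberg and M. Micha{\l}ek. On the geometry of border rank decompositions for matrix multiplication and other tensors with symmetry. \emph{SIAM J. Appl. Algebra Geom.} 1, 2017.
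\bibitem[LNW14]{LNW14} Y. Li, H. L. Nguyen and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. \emph{STOC}, 2014.
\bibitem[LR83]{LR83} G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.} 23, 1983.
\bibitem[LYJGH26]{LYJGH26} X. Li, J. Yu, J. Jiang, J. Gao and A. Han. Beyond averaging in John ellipsoid approximation: high-accuracy algorithms in the leverage-score model. arXiv:2606.20082, 2026.
\bibitem[MNSUW18]{MNSUW18} C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. \emph{ITCS}, 2018.
\bibitem[Raz92]{Raz92} A. A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.} 106, 1992.
\bibitem[Str73]{Str73} V. Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.} 264, 1973.
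\bibitem[SYYZ22]{SYYZ22} Z. Song, X. Yang, Y. Yang and T. Zhou. Faster algorithm for structured John ellipsoid computation. arXiv:2211.14407, 2022.
\bibitem[Tod16]{Tod16} M. J. Todd. \emph{Minimum-Volume Ellipsoids: Theory and Algorithms}. SIAM, 2016.
\bibitem[WY25]{WY25} D. P. Woodruff and T. Yasuda. John ellipsoids via lazy updates. arXiv:2501.01801, 2025.
\end{thebibliography}

\end{document}
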